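# Optimal rank distributions for Basis Pursuit and other convex variational models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the models "minimize $E(u)+D(x-u)$", where the regularization term $E$ and the data fidelity term $D$ are convex. We look for the model whose solution has the best distribution of rank, or of sparsity, when the datum $x$ is random.

Let $x$ be uniform in a sum $A+R$ of two convex bodies of $\mathbb R^N$. We bound, by a partial sum of mixed volumes, the probability that the solution is unique, lies in a given set of dimension $L$ and leaves a residual in $R$. For polyhedral $E$, we bound the opposite tail for unique solutions lying in $A$. When $A$ is a polytope and $R$ is strictly convex, a single model attains all these bounds. The results are not asymptotic and require no smoothness. The proof compares two mixed subdivisions through one family of Laurent polynomials.

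For several families of data laws, this answers design questions raised by Malgouyres. For instance, suppose that the coordinates of $x$ are independent, with symmetric unimodal densities. Then no convex model with a separable fidelity and unique solutions, whatever its dictionary, is more likely than soft thresholding to reach a given sup-norm accuracy with at most $L$ atoms.

*Key words:* basis pursuit, rank, stochastic domination, mixed volumes, mixed subdivisions, total variation

## 1 Introduction

Many methods of image processing approximate a datum $x\in\mathbb R^N$ by a solution to

$$\text{Minimize } E(u)+D(x-u), \tag{1}$$

where $E$ and $D$ are convex. Since they may take the value $+\infty$, this includes constrained problems. Basis Pursuit denoising [4] and total variation regularization are two examples.

Consider a polyhedral norm $E_0(u)=\max_{\psi\in\mathcal D}\langle u,\psi\rangle$, with $\mathcal D$ finite. Malgouyres [1,2] defines the rank of $u$ by

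$$\mathrm{rk}(u)=\dim \mathrm{Span}\{\psi\in\mathcal D:\ \langle u,\psi\rangle=E_0(u)\}.$$

A large rank means a sparse representation in Basis Pursuit, and it is related to staircasing for the total variation. Take the constraint $E_0(u)\le\tau$, a smooth and curved fidelity, and data uniform in a ball. He shows that rank $k$ then has probability $C_k\tau^{N-k}+o(\tau^{N-k})$ as $\tau\to0$.

This leads him to three questions [1, Sections 2, 3 and 4.2]. Given the data law, which dictionary and which fidelity make sparse solutions most likely? Given the regularization term, which fidelity makes large ranks least likely? Can a fidelity which violates the smoothness hypotheses escape the estimate?

We answer these questions with one comparison theorem, for data uniform in a Minkowski sum and for mixtures of such laws. The answer concerns the whole distribution of the rank. The same model is best for all thresholds, and therefore for every cost which is a monotone function of the rank.

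Earlier work describes the law of the rank for a given model. For Gaussian data and a quadratic fidelity, Stein's identity gives the mean dimension of the face containing the solution [5], and a second order version bounds its variance [6]. The same divergence formula is used on the sphere in [7]. For cones, the law is given by the conic intrinsic volumes [8]. The $\ell^0$ analogue of [1] is studied in [3], and mixed volumes enter the analysis of sparse approximation in [9]. Optimal convex regularizers have been sought for other criteria, namely recovery guarantees [10] and estimation error [11]. We know of no earlier comparison of the distributions of the rank over all convex models.

Formulas of divergence or Steiner type reach the mean and the generating function of the law. Bounds on these quantities do not order two distributions, and we use an algebraic argument instead. Canny and Emiris [12] (see also [13]) attach a polynomial to each lattice point of a mixed subdivision, and prove independence by a degeneration. Related constructions give monomial bases of quotient rings [14], and alternating counts of lattice points are studied in [15]. We borrow these ideas. The new step is to use the *same* polynomials for two different regularization terms and to compare the spaces which they generate.

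Here is the plan.

- Section 2 states the comparison theorem.
- Section 3 proves an inequality for the lattice points of a mixed subdivision. It is the core of the argument and can be read alone.
- Section 4 deduces the comparison theorem.
- Section 5 finds the best law of the number of atoms over all dictionaries, for two families of data laws.
- Section 6 treats the choice of the fidelity and the total variation.

## 2 A rank comparison theorem

Throughout, $E$ and $D$ are closed proper convex functions from $\mathbb R^N$ to $\mathbb R\cup\{+\infty\}$. A convex body is a compact convex set with non-empty interior. For a set $C$, we write $h_C$ for its support function, and $\iota_C$ for the function equal to $0$ on $C$ and to $+\infty$ elsewhere. The Euclidean unit ball is $\mathbb B$.

We call $x$ *regular* if the minimum in (1) is finite and attained at exactly one point. We then denote this point by $u(x)$, and the residual by $r(x)=x-u(x)$.

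Up to a null set, the regular points lie in $\Omega=\mathrm{int}(\mathrm{dom}\,E+\mathrm{dom}\,D)$. If $\Omega$ contains a regular point, the value of (1) is finite and continuous on $\Omega$. The pairs $(x,u)$ with $x\in\Omega$ and $u$ a minimizer then form a $\sigma$-compact set. By projection, the regular points of $\Omega$ form a Borel set, on which $u$ is Borel. So the events below are measurable.

**Definition 1** *An $L$-set is a countable union of Lipschitz images of compact subsets of $\mathbb R^L$.*

A finite union of affine spaces of dimension at most $L$ is an $L$-set. So is the set of $a\times b$ matrices of rank at most $k$, with $L=k(a+b-k)$.

**Definition 2** *Let $E$ be polyhedral, that is, a maximum of finitely many affine functions plus the indicator function of a polyhedron. For $u\in\mathrm{dom}\,E$, we set*
$$\dim_E(u)=N-\dim\partial E(u).$$

This is the rank, counted in the other direction. If $E=E_0$ and $u\ne0$, then $\dim_E(u)=N-\mathrm{rk}(u)+1$. If $E$ is the indicator function of $\{E_0\le\tau\}$, then $\dim_E(u)$ equals $N-\mathrm{rk}(u)$ on the boundary of this set and $N$ inside.

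The set $\partial E(u)$ is determined by the affine functions and constraints which are active at $u$. Hence $\partial E$ takes finitely many values, and $\partial E(u')\subset\partial E(u)$ for $u'$ near $u$. Also, $\langle u,p-p'\rangle=E^*(p)-E^*(p')$ whenever $p,p'\in\partial E(u)$. It follows that $\{\dim_E\le L\}$ is contained in a finite union of affine spaces of dimension at most $L$.

For convex bodies $A$ and $R$, we define $W_j=W_j(A,R)$ by Minkowski's formula

$$\mathrm{vol}(sA+tR)=\sum_{j=0}^N W_j\,s^jt^{N-j},\qquad s,t\ge0 .$$

Thus $W_j=\binom Nj V(A[j],R[N-j])$, where $V$ is the mixed volume. These numbers are non-negative and continuous in $(A,R)$ [17, Section 5.1].

**Theorem 1** *Let $A,R\subset\mathbb R^N$ be convex bodies, and let $0\le L\le N$.*

*(1) For all $E$ and $D$, and every $L$-set $\Sigma$,*
$$\mathrm{vol}\{x\in A+R \text{ regular}:\ r(x)\in R,\ u(x)\in\Sigma\}\le\sum_{j\le L}W_j .$$

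*(2) If $E$ is polyhedral then, for all $D$,*
$$\mathrm{vol}\{x\in A+R \text{ regular}:\ u(x)\in A,\ \dim_E(u(x))\ge L\}\le\sum_{j\ge L}W_j .$$

*(3) Suppose that $E$ is polyhedral and that almost every $x\in A+R$ is regular, with $u(x)\in A$ and $r(x)\in R$. Then the set of $x\in A+R$ with $\dim_E(u(x))=j$ has volume $W_j$, for every $j$.*

The third statement is a form of the classical local Steiner formula. Its role is to show that the first two are sharp.

Indeed, let $A$ be a polytope and let $R$ be strictly convex. Translate them so that both contain $0$ in their interior, and let $\gamma_A,\gamma_R$ be their gauges. Consider the *matched models*

$$\text{Minimize }\gamma_A(u)\ \text{ under the constraint } x-u\in R, \tag{2}$$

$$\text{Minimize }\gamma_R(x-u)\ \text{ under the constraint } u\in A. \tag{3}$$

Every $x$ is regular for both. This is clear when the minimum is $0$. Otherwise, the midpoint of two distinct minimizers would have a residual interior to $R$ in (2), and could be shrunk. In (3), it would have a smaller cost. For $x\in A+R$, both models give $u(x)\in A$ and $r(x)\in R$, so the third statement applies.

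In words, let the datum be uniform in $A+R$, and consider models with unique solutions. Among those with residuals in $R$, the matched model has the stochastically smallest dimension. Among those with polyhedral $E$ and solutions in $A$, it has the stochastically largest one.

## 3 Lattice points of a mixed subdivision

For a Lipschitz convex function $F$ on $\mathbb R^N$, let $\mathcal N(F)$ be the compact convex set whose support function is $v\mapsto\lim_{s\to\infty}F(sv)/s$. Clearly $\mathcal N(F+G)=\mathcal N(F)+\mathcal N(G)$.

If $F$ is strictly convex, the sets $\partial F(p)$, for $p\in\mathbb R^N$, form a partition of $\mathrm{int}\,\mathcal N(F)$. Indeed, strict convexity shows that they are disjoint, and that $\langle y,v\rangle<h_{\mathcal N(F)}(v)$ for $y\in\partial F(p)$ and $v\neq0$. Conversely, $F-\langle y,\cdot\rangle$ is coercive when $y\in\mathrm{int}\,\mathcal N(F)$.

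Fix a lattice $\Lambda=h\mathbb Z^N$. For $i\in[m]=\{1,\dots,m\}$, fix a non-empty finite set $S_i\subset\Lambda$ and a function

$$d_i(p)=\max_{a\in S_i}\big(\langle a,p\rangle-c_{i,a}\big).$$

Let $H_i$ be the set of $p$ at which this maximum is attained more than once. It lies in finitely many hyperplanes. Off $H_i$, the gradient $\nabla d_i(p)$ exists and belongs to $S_i$. We write $R_i$ for the convex hull of $S_i$, and $R_T=\sum_{i\in T}R_i$ for $T\subset[m]$.

Let $e$ be a strictly convex Lipschitz function. For $T\subset[m]$, we set

$$F_T=e+\sum_{i\in T}d_i,\qquad X_T=\Lambda\cap\mathrm{int}\big(\mathcal N(e)+R_T\big).$$

For $y\in X_T$, let $p_T(y)$ be the unique point such that $y\in\partial F_T(p_T(y))$. We drop the index when $T=[m]$.

**Definition 3** *We call $e$ generic if $p_T(y)\notin H_i$ for all $T\subset[m]$, $i\notin T$ and $y\in X_T$. The active set of $y\in X$ is*
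$$I(y)=\{i:\ p(y)\in H_i\}.$$

**Proposition 1** *Let $e$ be generic and $T\subset[m]$. The map*
$$\pi_T(y)=y-\sum_{i\notin T}\nabla d_i(p(y))$$
*is a bijection from $\{y\in X: I(y)\subset T\}$ onto $X_T$, and $p_T(\pi_T(y))=p(y)$.*

**Proof.** We have $\partial F(p)=\partial F_T(p)+\sum_{i\notin T}\partial d_i(p)$. If $I(y)\subset T$, the last terms are single lattice points at $p=p(y)$. So $\pi_T(y)\in\Lambda\cap\partial F_T(p(y))\subset X_T$.

Conversely, let $y_0\in X_T$ and $p=p_T(y_0)$. By genericity, $y=y_0+\sum_{i\notin T}\nabla d_i(p)$ is well defined. It lies in $\Lambda\cap\partial F(p)$, so $p(y)=p$ and $I(y)\subset T$. The two maps are inverse to each other. □

By inclusion–exclusion, for every $I\subset[m]$,

$$\#\{y\in X:\ I(y)=I\}=\sum_{T\subset I}(-1)^{\#(I\setminus T)}\,\#X_T. \tag{4}$$

We now work in the ring of real Laurent polynomials with monomials $z^y$, $y\in\Lambda$. It has no zero divisors. For a real parameter $t>0$, we define

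$$f_i=\sum_{a\in S_i}t^{c_{i,a}}z^a,\qquad \mathcal V_T=\Big(\prod_{i\notin T}f_i\Big)\,\mathrm{Span}\{z^y:\ y\in X_T\}.$$

Notice that the $f_i$ do not depend on $e$. Since $X_T+S_i\subset X_{T\cup\{i\}}$ for $i\notin T$, the spaces $\mathcal V_T$ increase with $T$. In particular, their elements are supported in $X$.

**Proposition 2** *Let $e$ be generic, and let $\mathcal C$ be a family of subsets of $[m]$ which is closed under taking subsets. Put*
$$Y=\{y\in X:\ I(y)\in\mathcal C\},\qquad \mathcal V_{\mathcal C}=\sum_{T\in\mathcal C}\mathcal V_T .$$
*For all sufficiently small $t$, we have $\dim\mathcal V_{\mathcal C}=\#Y$, and an element of $\mathcal V_{\mathcal C}$ whose coefficients vanish on $Y$ is zero.*

**Proof.** For $y\in X$, write $I=I(y)$ and $y_0=\pi_I(y)$, and define

$$b_y=t^{F_I^*(y_0)}\,z^{y_0}\prod_{i\notin I}f_i\ \in\mathcal V_I,$$

where the star denotes the convex conjugate. We expand $b_y$ in the rescaled monomials $t^{F^*(y')}z^{y'}$, $y'\in X$. Each choice of points $a_i\in S_i$, $i\notin I$, contributes $t^\gamma$ to the coefficient of index $y'=y_0+\sum_{i\notin I}a_i$, where

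$$\gamma=F_I^*(y_0)+\sum_{i\notin I}c_{i,a_i}-F^*(y').$$

Let $p'=p(y')$. Since $F^*(y')=\langle y',p'\rangle-F(p')$, we get

$$\gamma=\big[F_I^*(y_0)+F_I(p')-\langle y_0,p'\rangle\big]+\sum_{i\notin I}\big[d_i(p')-\langle a_i,p'\rangle+c_{i,a_i}\big].$$

Every bracket is non-negative. If $\gamma=0$, the first bracket gives $y_0\in\partial F_I(p')$, hence $p'=p(y)$ by Proposition 1. The other brackets then give $a_i=\nabla d_i(p(y))$, because $p(y)\notin H_i$ for $i\notin I$. Conversely, this choice of the $a_i$ gives $y'=y$ and $\gamma=0$.

Therefore the square matrix of the family $(b_y)_{y\in X}$ in the rescaled monomials tends to the identity as $t\to0$. We take $t$ so small that all its principal submatrices are invertible. In particular, the $b_y$ are linearly independent.

The space $\mathcal V_T$ has dimension $\#X_T$, and it contains $b_y$ whenever $I(y)\subset T$. By Proposition 1, there are exactly $\#X_T$ such points $y$. So these $b_y$ form a basis of $\mathcal V_T$.

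Since $\mathcal C$ is closed under taking subsets, $(b_y)_{y\in Y}$ is a basis of $\mathcal V_{\mathcal C}$. The last claim expresses the invertibility of the submatrix indexed by $Y\times Y$. □

For a convex body $A$, the function $e_A(p)=\log\int_A\exp\langle a,p\rangle\,da$ is strictly convex and Lipschitz, and $\mathcal N(e_A)=A$.

**Theorem 2** *Let $A$ be a convex body with $A\subset\mathcal N(e)$, and assume that $e$ and $e_A$ are generic. Let $\mathcal U$ be a family of subsets of $[m]$ which is closed under taking supersets. Then the active sets defined by $e$ satisfy*

$$\#\{y\in\Lambda\cap\mathrm{int}(A+R_{[m]}):\ I(y)\in\mathcal U\}\le\sum_{I\in\mathcal U}\sum_{T\subset I}(-1)^{\#(I\setminus T)}\,\#\big(\Lambda\cap\mathrm{int}(A+R_T)\big).$$

**Proof.** Let $\mathcal C$ be the complement of $\mathcal U$. We mark with a prime the objects built from $e_A$ instead of $e$. Choose $t$ so that Proposition 2 holds for both functions.

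We have $X'_T\subset X_T$ for all $T$, and the polynomials $f_i$ are the same in both constructions. Hence $\mathcal V'_{\mathcal C}\subset\mathcal V_{\mathcal C}$.

An element of $\mathcal V'_{\mathcal C}$ is supported in $X'$. If its coefficients vanish on $Y\cap X'$, they therefore vanish on $Y$, and it is zero by Proposition 2 for $e$. Using Proposition 2 for $e_A$, we obtain

$$\#(Y\cap X')\ge\dim\mathcal V'_{\mathcal C}=\#Y'.$$

Thus $\#(X'\setminus Y)\le\#(X'\setminus Y')$. By (4) for $e_A$, this is the stated inequality. □

Formula (4) counts the points with a given active set in the whole subdivision. Theorem 2 controls the points which fall inside the smaller body $A+R_{[m]}$, although this body bears no relation to the cells defined by $e$.

## 4 Proof of Theorem 1

### 4.1 The first statement

We split the conjugate of the fidelity into $m$ nearly equal pieces. We then show that, when the solution lies in an $L$-set, at least $N-L$ pieces are active for most data.

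The case $L=N$ is trivial, so let $k=N-L\ge1$.

*Step 1: reductions.* Enlarging $R$ enlarges the set to be measured, and the $W_j$ are continuous. So we may assume that $R$ is a polytope with rational vertices.

Replace $D$ by $D+\iota_R$, and $E$ by $E+\iota_{A+R-R}$. The points of the set to be measured remain regular, with the same solution. So we may assume that $\mathrm{dom}\,D\subset R$ and that $\mathrm{dom}\,E$ is bounded. Then $e=E^*$ and $d=D^*$ are finite Lipschitz convex functions.

Boundaries of convex sets are null. By inner regularity, it is enough to bound the volume of a compact set

$$Z\subset\mathrm{int}(A+R)\cap\mathrm{int}(\mathrm{dom}\,E+\mathrm{dom}\,D)$$

of regular points such that $u(Z)\subset\Sigma_0$, where $\Sigma_0$ is a *finite* union of Lipschitz images of compact subsets of $\mathbb R^L$. Covering these subsets by $O(s^{-L})$ balls of radius $s$ gives

$$\mathrm{vol}(\Sigma_0+s\mathbb B)\le Cs^{k},\qquad 0<s\le1. \tag{5}$$

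*Step 2: an approximate model.* Fix $m\ge N$. Let $(a_l,c_l)_{l\ge1}$ be dense in the epigraph of $D$. Choose rational points $a_{l,n}\in R$ with $|a_{l,n}-a_l|\le1/n$, and put

$$\tilde d_n(p)=\max\Big\{h_R(p)-n,\ \max_{l\le n}\big(\langle a_{l,n},p\rangle-c_l\big)\Big\},$$

$$e_n(p)=\max\{e(p),\,h_A(p)-n\}+\tfrac1n\sqrt{1+|p|^2}.$$

The function $\tilde d_n$ is a maximum of finitely many affine functions, whose slopes are rational and have convex hull $R$. The function $e_n$ is strictly convex and Lipschitz, and $A\subset\mathcal N(e_n)$.

For points $q_1,\dots,q_m$ with $|q_i|\le1/n$, we set

$$d_{i,n}(p)=\tfrac1m\,\tilde d_n(p-q_i).$$

These functions are as in Section 3, with $R_i=R/m$. The lattice can be any $h\mathbb Z^N$ with $1/h$ a multiple of a suitable integer.

For a rational point $y$ and $i\notin T$, the point $p_T(y)$ does not depend on $q_i$, while $H_i$ is the translate by $q_i$ of a fixed null set. By Fubini's theorem, for almost every $(q_1,\dots,q_m)$, both $e_n$ and $e_A$ are generic for all these lattices. We make such a choice for each $n$.

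As $n\to\infty$, we have $e_n\to e$ and $\sum_id_{i,n}\to d$ pointwise, hence locally uniformly [16, Th. 10.8].

*Step 3: stability.* Let $O_n=\{y:\mathrm{dist}(y,Z)<1/n\}$. We claim that, for $n$ large enough,

$$y\in O_n,\quad u\in\partial e_n(p),\quad y-u\in\sum_i\partial d_{i,n}(p)\quad\Longrightarrow\quad \mathrm{dist}(u,\Sigma_0)\le\frac1m. \tag{6}$$

Suppose not. Along a subsequence, there are counterexamples $(y_n,u_n,p_n)$ with $y_n\to x\in Z$. The point $p_n$ minimizes $e_n+\sum_id_{i,n}-\langle y_n,\cdot\rangle$. These convex functions converge locally uniformly to $e+d-\langle x,\cdot\rangle$, which is coercive because $x\in\mathrm{int}(\mathrm{dom}\,E+\mathrm{dom}\,D)$. So $(p_n)$ is bounded.

By [16, Th. 24.5], a further subsequence satisfies $p_n\to p$ and $u_n\to u$, with $u\in\partial e(p)$ and $x-u\in\partial d(p)$. Then $p\in\partial E(u)\cap\partial D(x-u)$, so $u$ solves (1). Since $x$ is regular, $u=u(x)\in\Sigma_0$. This is a contradiction.

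We fix $n$ such that (6) holds and $O=O_n\subset\mathrm{int}(A+R)$. We apply Section 3 to $e_n$ and the $d_{i,n}$.

*Step 4: points with few active pieces.* Let $I\subset[m]$ with $\#I<k$, and let $y\in\Lambda\cap O$ with $I(y)=I$. Write $y=u+\sum_ir_i$, where $u\in\partial e_n(p(y))$ and $r_i\in\partial d_{i,n}(p(y))\subset R/m$. Then

$$\pi_I(y)=u+\sum_{i\in I}r_i .$$

By (6), this lattice point lies in $\Sigma_0+s_m\mathbb B$, where $s_m=(1+N\max_{a\in R}|a|)/m$. Since $\pi_I$ is injective,

$$\#\{y\in\Lambda\cap O:\ \#I(y)<k\}\le\sum_{j<k}\binom mj\ \#\big(\Lambda\cap(\Sigma_0+s_m\mathbb B)\big). \tag{7}$$

*Step 5: conclusion.* We bound the remaining points of $\Lambda\cap O$ by Theorem 2, with $\mathcal U=\{I:\#I\ge k\}$. We add this bound to (7), multiply by $h^N$ and let $h\to0$.

The normalized number of lattice points has lower limit at least the volume for an open set, and upper limit at most the volume for a compact set. It converges to the volume for the interior of a convex body. Put

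$$v(s)=\mathrm{vol}(A+sR)=\sum_{j=0}^N W_{N-j}\,s^j,$$

and let $\Delta$ be the forward difference of step $1/m$. Since $R_T=(\#T/m)R$, we obtain

$$\mathrm{vol}(Z)\le\sum_{j=k}^N\binom mj\Delta^jv(0)+\sum_{j<k}\binom mj\mathrm{vol}(\Sigma_0+s_m\mathbb B).$$

The first sum stops at $N$ because $v$ is a polynomial of degree $N$. This inequality no longer involves $n$, and it holds for every $m\ge N$.

Now let $m\to\infty$. By (5), the second sum is $O(m^{k-1}m^{-k})$ and tends to $0$. In the first sum, $\binom mj\Delta^jv(0)\to v^{(j)}(0)/j!=W_{N-j}$. Hence

$$\mathrm{vol}(Z)\le\sum_{j=k}^NW_{N-j}=\sum_{j\le L}W_j. \qquad\square$$

### 4.2 The second and third statements

We exchange the roles of the two terms. For $\eta>0$, let $D_\eta=D+\eta|\cdot|^2$. Every $x\in\Omega$ is regular for $(E,D_\eta)$. Denote its solution and residual by $u_\eta(x)$ and $r_\eta(x)$.

Suppose that $x$ is also regular for $(E,D)$. Comparing the two costs gives $|r_\eta(x)|\le|r(x)|$, and shows that every cluster point of $u_\eta(x)$ as $\eta\to0$ solves (1). So $u_\eta(x)\to u(x)$.

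For $x\in\Omega$, the sum rule [16, Cor. 6.6.2 and Th. 23.8] provides $p\in\partial E(u_\eta(x))\cap\partial D_\eta(r_\eta(x))$. Thus $r_\eta(x)=\nabla D_\eta^*(p)$. The map $\nabla D_\eta^*$ is Lipschitz, since $D_\eta$ is strongly convex. Let $\Sigma_\eta$ be the union of the images, under this map, of the finitely many values of $\partial E$ which have dimension at most $N-L$. It is an $(N-L)$-set.

Fix $\kappa>0$ and put $A_\kappa=A+\kappa\mathbb B$. Let $x\in\Omega$ belong to the set in the second statement. For all small $\eta$, we have $u_\eta(x)\in A_\kappa$ and $\partial E(u_\eta(x))\subset\partial E(u(x))$, hence $r_\eta(x)\in\Sigma_\eta$.

The first statement, applied to the pair $(D_\eta,E)$ and the bodies $(R,A_\kappa)$, gives

$$\mathrm{vol}\{x\in\Omega\cap(A_\kappa+R):\ u_\eta(x)\in A_\kappa,\ r_\eta(x)\in\Sigma_\eta\}\le\sum_{j\ge L}W_j(A_\kappa,R).$$

We let $\eta\to0$ along a sequence, using Fatou's lemma, and then let $\kappa\to0$. This proves the second statement.

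Under the hypotheses of the third statement, the sets $\{\dim_E(u(x))\le L\}$ and $\{\dim_E(u(x))>L\}$ partition $A+R$, up to a null set. Their volumes are at most $\sum_{j\le L}W_j$ and $\sum_{j>L}W_j$. These two bounds add up to $\mathrm{vol}(A+R)$, so both are equalities, for every $L$. □

## 5 The Basis Pursuit regularization term

Let $\mathcal B$ be a dictionary, that is, a finite spanning subset of $\mathbb R^N$. We write $\ell_{\mathcal B}(u)$ for the least number of atoms of $\mathcal B$ in a linear expansion of $u$. The set $\{\ell_{\mathcal B}\le L\}$ is an $L$-set, however large $\mathcal B$ is.

When $\mathcal B$ is symmetric, the Basis Pursuit norm $E$ is the gauge of its convex hull, and $\ell_{\mathcal B}\le\dim_E$ [1, Cor. 1]. The upper bounds below hold for every convex $E$, not only for this norm.

Let $f$ be a norm with unit ball $K$. We first consider data of the form $U=TY$, where $Y$ is uniform in $K$ and $T>0$ is independent of $Y$. Every density which is a non-increasing function of $f$ is obtained in this way. A constant $T$ gives the uniform law of [1]. For the standard Gaussian law, $f$ is the Euclidean norm and $T^2\sim\chi^2_{N+2}$.

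**Corollary 1** *For $\varepsilon>0$ and $0\le L\le N$,*

$$\sup_{\mathcal B,E,D}\ \mathbb P\big(U\text{ regular},\ f(r(U))\le\varepsilon,\ \ell_{\mathcal B}(u(U))\le L\big)=\mathbb E\sum_{j\le L}\binom Nj\theta^j(1-\theta)^{N-j},$$

*where $\theta=(1-\varepsilon/T)_+$. One sequence of Basis Pursuit models of the form (2) approaches the supremum for all $L$.*

**Proof.** Condition on $T=t$. If $t\le\varepsilon$, the conditional bound equals $1$. Otherwise, apply Theorem 1(1) with $A=(t-\varepsilon)K$ and $R=\varepsilon K$. The ratios $W_j/\mathrm{vol}(tK)$ are the binomial weights above.

For the converse, take symmetric polytopes $P_n\subset K$ converging to $K$, and strictly convex bodies $R_n\subset\varepsilon K$ converging to $\varepsilon K$. Let $\mathcal B$ be the set of vertices of $P_n$, and minimize $\gamma_{P_n}(u)$ under the constraint $x-u\in R_n$.

If $t>\varepsilon$, apply Theorem 1(3) on $(t-\varepsilon)P_n+R_n\subset tK$. The data in $tK$ with $\ell_{\mathcal B}(u)\le L$ have volume at least $\sum_{j\le L}W_j((t-\varepsilon)P_n,R_n)$, which converges to the upper bound. If $t\le\varepsilon$, then $u=0$ on $R_n\cap tK$, whose volume tends to that of $tK$. Fatou's lemma concludes the proof. □

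We next consider data of the form

$$U=(T_1Y_1,\dots,T_NY_N), \tag{8}$$

where $Y$ is uniform in $[-1,1]^N$, and $T\in(0,\infty)^N$ is independent of $Y$ with an arbitrary law. This covers independent coordinates with symmetric unimodal densities. It also covers centered Gaussian coordinates which are independent given random, possibly dependent, variances. Such laws are common models for wavelet coefficients.

**Corollary 2** *Let $U$ be as in (8), and let the fidelity be separable: $D(r)=\sum_iD_i(r_i)$. For every $E$, every dictionary $\mathcal B$, every $\varepsilon>0$ and every $L$,*

$$\mathbb P\big(U\text{ regular},\ \|r(U)\|_\infty\le\varepsilon,\ \ell_{\mathcal B}(u(U))\le L\big)\le\mathbb P\big(\#\{i:|U_i|>\varepsilon\}\le L\big).$$

*Soft thresholding at level $\varepsilon$, with the canonical basis as dictionary, gives equality for every $L$.*

**Proof.** Condition on $T$. Let $J=\{i:T_i>\varepsilon\}$ and let $S$ be its complement. If $\#J\le L$, the conditional bound equals $1$. Otherwise, condition also on $U_S=x_S$, and define on $\mathbb R^J$

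$$\tilde E(v)=\min_{\|x_S-w\|_\infty\le\varepsilon}\Big(E(v,w)+\sum_{i\in S}D_i(x_i-w_i)\Big),\qquad \tilde D(r)=\sum_{i\in J}D_i(r_i).$$

The minimum is taken over a compact set, so $\tilde E$ is closed and convex. It is proper unless the conditional event is empty.

If $x$ belongs to the event, then $x_J$ is regular for $(\tilde E,\tilde D)$, with solution $u(x)_J$. This solution lies in the projection of $\{\ell_{\mathcal B}\le L\}$, which is an $L$-set. We apply Theorem 1(1) in $\mathbb R^J$, with

$$A=\prod_{i\in J}[-(T_i-\varepsilon),\,T_i-\varepsilon],\qquad R=[-\varepsilon,\varepsilon]^J .$$

We have

$$\frac{\mathrm{vol}(sA+R)}{\mathrm{vol}(A+R)}=\prod_{i\in J}\Big(\frac{\varepsilon}{T_i}+s\Big(1-\frac{\varepsilon}{T_i}\Big)\Big).$$

This is the generating function of $\#\{i:|U_i|>\varepsilon\}$ given $T$, and the inequality follows.

Soft thresholding is the model $E=\varepsilon\|\cdot\|_1$, $D=\frac12|\cdot|^2$. Its residual is at most $\varepsilon$ in sup norm, and it keeps exactly the coordinates with $|U_i|>\varepsilon$. □

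So, for these data and this measure of accuracy, a redundant dictionary never improves the law of the number of atoms of a convex model with a separable fidelity. The situation is very different for $\ell^0$ approximation. For bounded data, a dictionary containing an $\varepsilon$-net represents every datum to accuracy $\varepsilon$ with one atom.

## 6 The data fidelity term

### 6.1 The best fidelity for a given constraint

We return to the problem studied in [1]:

$$(P):\quad\text{Minimize } D(x-u)\ \text{ under the constraint } E_0(u)\le\tau ,$$

where $E_0$ is a polyhedral norm with unit ball $P$. Here $D$ is any closed proper convex function, and it may depend on $\tau$. We set $\rho_D(x)=\mathrm{rk}(u(x))$ if $E_0(u(x))=\tau$, and $\rho_D(x)=0$ otherwise.

**Corollary 3** *Let $f$ be a strictly convex norm with unit ball $K$, and let $0\le k\le N$.*

*(1) Suppose that the density of $U$ is a non-increasing function of the $f$-distance to $\tau P$. Then, for every $D$,*
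$$\mathbb P(U\text{ regular},\ \rho_D(U)\le k)\le\mathbb P(\rho_f(U)\le k).$$

*(2) Suppose that $U$ is uniform in $K$, and put $C_j^*=W_{N-j}(P,K)/\mathrm{vol}(K)$. For every $D$ and every $\tau>0$,*
$$\mathbb P(U\text{ regular},\ \rho_D(U)\le k)\le\sum_{j\le k}C_j^*\,\tau^{N-j}.$$
*Moreover, if $c=\max_Pf$ and $c\tau<1$, then*
$$\mathbb P(\rho_f(U)=k)\ge C_k^*\,\tau^{N-k}(1-c\tau)^k .$$

**Proof.** With $E=\iota_{\tau P}$, we have $\rho_D=N-\dim_E(u)$, and $u\in\tau P$ always holds.

In the first case, the law of $U$ is a mixture of uniform laws on the sets $\tau P+tK$, $t\ge0$. For $t>0$, Theorem 1(2) gives a bound for $D$, and Theorem 1(3) shows that $f$ attains it. For $t=0$, we have $\rho_f=0$ almost everywhere.

In the second case, the upper bound follows from Theorem 1(2), since $K\subset\tau P+K$. The lower bound follows from Theorem 1(3) on $\tau P+(1-c\tau)K\subset K$. □

For data uniform in $K$, the largest possible value of the constant $C_k$ is thus $C_k^*$, and $D=f$ reaches it for all $k$. It is suggested in [1] that a fidelity outside the smooth class might do better at avoiding large ranks. Corollary 3 shows that it cannot, to leading order in $\tau$, as long as it is convex and the solution is unique.

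### 6.2 The total variation

Let $E(u)=\lambda\sum_{a\sim b}|u_a-u_b|$, with $\lambda>0$, be the anisotropic total variation on a graph with $N$ pixels. A *flat zone* of $u$ is a connected component of the graph formed by all the pixels and by the edges along which $u$ is constant.

The set $\partial E(u)$ is a translate of a sum of segments, whose directions are the incidence vectors of these edges. Hence $\dim_E(u)$ is the number of flat zones.

**Corollary 4** *Let $U=x_0+Y$, where $x_0$ is any image and $Y$ is uniform in the unit ball $K$ of a norm $f$. For every $D$, every $\theta\in(0,1)$ and every $L$,*

$$\mathbb P\big(U\text{ regular},\ f(u(U)-x_0)\le\theta,\ u(U)\text{ has at least }L\text{ flat zones}\big)\le\sum_{j\ge L}\binom Nj\theta^j(1-\theta)^{N-j}.$$

**Proof.** Apply Theorem 1(2) with $A=x_0+\theta K$ and $R=(1-\theta)K$. □

Whatever the convex fidelity, a unique solution which brings the error down to the level $\theta$ is unlikely to have much more than $\theta N$ flat zones. For the polygonal approximations of the total variation used in [1], the same bound holds with $\dim_E$ in place of the number of flat zones. We make no claim about the number of pixels at which the whole gradient vanishes.

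### 6.3 Remark

Some uniqueness requirement is needed in Theorem 1. If $E=D=0$, every point is a solution, and one may select sparse ones at will. For a similar reason, the theorem concerns the minimizer of (1) itself, and says nothing about a later refitting of its coefficients.

The theorem also fails term by term. Let $K$ be a cube and $R=\varepsilon K$. Soft thresholding at a level $\varepsilon'<\varepsilon$ has its residual in $R$, and it gives more probability than the matched model to each sufficiently large dimension. What can be compared are the partial sums, which correspond to the families $\mathcal U$ of Theorem 2.
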